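# Nondegenerate Optimal Extremals Depend Piecewise Smoothly on Small State and Control Delays, with Sharp Orders on Farey Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear optimal control problems with a state delay $\tau_1$ and a control delay $\tau_2$, in which the present and delayed controls enter through separate terms. Bonalli, Hérissé and Trélat proved that optimal extremals are continuous in the delays. We determine their sharp regularity near $\tau=0$, for smooth data, bounded admissible trajectories and fixed or free final time.

We assume that the non-delayed problem has a unique relaxed solution with a unique, normal lift. This lift must consist of finitely many regular arcs with strongly transversal junctions, have a regular final layer, and have an invertible shooting Jacobian. For small delays the optimal extremal is then unique and Lipschitz in $\tau$. For every $k$, the cost, the final time, the final state and adjoint, and the switching times are $C^{k,1}$ near $0$ on each sector cut out by the rays $a\tau_1=b\tau_2$, $1\le a,b<k$. One linear-quadratic problem shows that every ray is needed at exactly this order. For analytic data a Hölder rate holds without invertibility. For fixed final time and nondegenerate regular extremals without junctions, we also treat positive reference delays.

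## 1. Introduction

### 1.1. Delayed Optimal Control Problems

Let $\Omega\subset\mathbb R^m$ be compact, and let $M$ be a smooth submanifold of $\mathbb R^n$ which is closed as a subset. For $\tau=(\tau_1,\tau_2)\in[0,\Delta]^2$, consider
$$\dot x(t)=f_1(t,x(t),x(t-\tau_1),u(t))+f_2(t,x(t),x(t-\tau_1),u(t-\tau_2)),\qquad u(t)\in\Omega,\tag{1.1}$$
with $x=\phi^1$ on $[-\Delta,0]$ and $u=\phi^2$ on $[-\Delta,0)$. Here $\phi^1$ is continuous and $\phi^2$ is measurable with values in $\Omega$. The cost $\mathcal C$ is the integral over $[0,T]$ of the right-hand side of (1.1), with scalar functions $f_j^0$ in place of $f_j$. The maps $\tilde f_j=(f_j,f_j^0)$ of $(t,x,y,u)$ and their derivatives in $(x,y)$ are continuous. The final time $T\ge0$ is fixed or free.

We allow relaxed controls [12], that is, measurable families $\mu=(\mu_t)$ of probability measures on $\Omega$. A function evaluated at $\mu_t$ is integrated against $\mu_t$. A pair $(T,\mu)$ is *admissible* if $x(T)\in M$. Problem **(OCP)**$_\tau$ is to minimize $\mathcal C$ over admissible pairs, and $V(\tau)$ is its value. In our two theorems the optimal controls turn out to be ordinary, so they also solve the unrelaxed problem.

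### 1.2. Indirect Methods for (OCP)$_\tau$

Set $H_j(t,x,y,p,p^0,v)=\langle p,f_j\rangle+p^0f_j^0$. Along a curve $z=(x,p)$, write
$$H_j[t,v]=H_j(t,x(t),x(t-\tau_1),p(t),p^0,v),\qquad H[t]=H_1[t,\mu_t]+H_2[t,\mu_{t-\tau_2}].$$
A *lift* of an admissible pair with $T>\tau_2$ is a nonzero pair $(p(\cdot),p^0)$, with $p^0\le0$, such that
$$\dot p(t)=-\partial_xH[t]-\mathbf 1_{t<T-\tau_1}\,\partial_yH[t+\tau_1],\qquad p(T)\perp T_{x(T)}M,\tag{1.2}$$
and, for almost every $t\in(0,T)$,
$$\mu_t\text{ is carried by the maximizers of }\ v\mapsto H_1[t,v]+\mathbf 1_{t<T-\tau_2}H_2[t+\tau_2,v].\tag{1.3}$$
If $T$ is free, we also require
$$\mathcal E:=\max_v\big(H_1[T-\tau_2,v]+H_2[T,v]\big)-\max_vH_1[T-\tau_2,v]+\max_vH_1[T,v]=0.\tag{1.4}$$
This is the usual condition $H[T]=0$ when the control is continuous at $T-\tau_2$ and $T$. See [4] for other free-time conditions. A lift is *normal* if $p^0\neq0$, and we then take $p^0=-1$.

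### 1.3. Dependence on the Delays

Bonalli, Hérissé and Trélat [1, 3] proposed to solve (1.1)–(1.4) by continuation on $\tau$. Their justification is that optimal extremals, including the adjoint vectors, are continuous in $\tau$. The later version [2] proves this for pure state delays with continuous controls. It also covers control delays in affine problems with fixed final time and continuous or bang-bang controls. These theorems give no rate, no uniqueness for the perturbed problem and no derivative.

Other work addresses parts of the question. Clarke and Wolenski [5] study the sensitivity of the value to a delay. Sannuti and Reddy [6] construct boundary layer series in a single small delay. Differentiability in the delay for initial value problems is treated in [7, 8], and the propagation of breaking points is classical [9]. For non-delayed problems, smooth dependence on parameters follows from the shooting equation [10]. That argument does not apply directly here, since time shifts are not smooth operations and the extremal equations contain advanced terms and moving discontinuities.

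### 1.4. Main Contribution and Paper Structure

For smooth problems with a nondegenerate, piecewise regular reference extremal, we replace continuity at $\tau=0$ by a description valid to all orders. Smoothness is limited by the rational values of $\tau_1/\tau_2$. Across the ray $a\tau_1=b\tau_2$, with $a,b$ coprime, exactly $\max(a,b)$ derivatives of the final data are guaranteed to be continuous. The result allows nonlinear dependence on the controls, bang-bang switches, saturations and free final time.

Counting breaking points gives one derivative fewer for the switching times and the final time. We recover this derivative from the Hamiltonian structure, by an energy identity in the spirit of [11].

Section 2 states the results and their consequence for shooting. Section 3 proves sharpness. The remaining proofs are in the appendices.

## 2. Regularity Theorem for (OCP)$_\tau$

### 2.1. Main Result

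Fix reference delays $\bar\tau$ and write $|\tau|=|\tau_1|+|\tau_2|$.

**General assumptions.**

- $(A_1)$ There is $r$ such that $T+\|x\|_\infty\le r$ for all $\tau$ and all admissible pairs.
- $(A_2)$ (OCP)$_{\bar\tau}$ has a solution. All its solutions have the same final time $\bar T>\bar\tau_2$ and the same trajectory $\bar x$.
- $(A_3)$ All lifts of these solutions are normal and have the same adjoint vector $\bar p$.

At $\bar\tau=0$, these follow from the corresponding assumptions of [2] on ordinary controls, both in the affine case and under the convexity condition used there for state delays. Indeed, a relaxed control can then be replaced by an ordinary one with the same trajectory, the same linearized dynamics and no larger cost.

We use the following form of the continuity theorem to identify the minimizers. It needs no assumption on the structure of the controls.

**Proposition 2.1.** *Assume $(A_1)$–$(A_3)$. For $\tau$ near $\bar\tau$, (OCP)$_\tau$ has a solution, every solution has a lift, and every such lift is normal. For any choice of these, $T_\tau\to\bar T$ and $z_\tau\to\bar z=(\bar x,\bar p)$ uniformly as $\tau\to\bar\tau$, the curves being extended by constants after their final times. If $\phi^1$ is Lipschitz and $\partial_t\tilde f_2$ is continuous, then $V$ is Lipschitz near $\bar\tau$.*

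The control at time $\theta$ interacts with the curve at four times $\theta+s_l\cdot\tau$, where
$$\square=\{s_0,s_1,s_2,s_3\}=\{(0,0),(-1,0),(0,1),(-1,1)\}.$$
For $\xi=(\theta,\tau,z_0,\dots,z_3)$ with $z_l=(x_l,p_l)$, put
$$K_1(\xi,v)=H_1(\theta,x_0,x_1,p_0,-1,v),\quad K_2(\xi,v)=H_2(\theta+\tau_2,x_2,x_3,p_2,-1,v),\quad K=K_1+K_2.$$
Along a curve, extended continuously to $\mathbb R$, set $\xi[\theta]=(\theta,\tau,(z(\theta+s_l\cdot\tau))_l)$ and $g[\theta]=g(\xi[\theta])$. We write $\bar\xi(\theta)$ for the reference curve, and $\mathbb J(x,p)=(p,-x)$.

**Piecewise regularity at $\bar\tau=0$.**

- $(R_1)$ The maps $\tilde f_j$, $\phi^1$, $\phi^2$ are $C^\infty$.
- $(R_2)$ There are times $0=\bar e_0<\dots<\bar e_L=\bar T$ and smooth $\mathbb R^m$-valued maps $U_i$, defined near $\bar\xi([\bar e_{i-1},\bar e_i])$, with the following property. If $\theta\in[\bar e_{i-1},\bar e_i]$ is not one of the *junction times* $\bar e_1,\dots,\bar e_{L-1}$, then $U_i(\xi)$ is the only maximizer of $K(\xi,\cdot)$ on $\Omega$ for $\xi$ near $\bar\xi(\theta)$. Moreover, near $\bar\xi(\bar T)$, the function $K_1(\xi,\cdot)$ has a unique maximizer $U_{L+1}(\xi)$, which is smooth.

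Put $h_i=K(\cdot,U_i)$ for $1\le i\le L$, and $h_{L+1}=K_1(\cdot,U_{L+1})$.

- $(R_3)$ Near each $\bar\xi(\bar e_i)$, $0<i<L$, there is a smooth function $\sigma_i$ vanishing at that point. The maximizers of $K$ form the set $\{U_i\}$, $\{U_i,U_{i+1}\}$ or $\{U_{i+1}\}$ according as $\sigma_i$ is negative, zero or positive. Either $\sigma_i=h_{i+1}-h_i$ (a *switch*), or $U_i=U_{i+1}$ on $\{\sigma_i=0\}$ (a *contact*). At $\bar\xi(\bar e_i)$, for all choices of $v_{ll'}\in\{U_i,U_{i+1}\}$,
$$\partial_\theta\sigma_i+\sum_{l,l'=0}^3\big\langle\nabla_{z_l}\sigma_i,\ \mathbb J\nabla_{z_{l'}}K(\cdot,v_{ll'})\big\rangle>0.\tag{2.1}$$

Let $\Psi=0$, with $\Psi$ a submersion into $\mathbb R^n$, be a local equation of $\{(x,p):x\in M,\ p\perp T_xM\}$. Let $\lambda=(q,e_1,\dots,e_{L-1},T)$. Starting from $z(0)=(\phi^1(0),q)$, follow the Hamiltonian flows of $h_i(t,0,z,z,z,z)$ in succession, changing flow at the times $e_i$. The non-delayed shooting function is
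$$S_0(\lambda)=\big(\Psi(z(T)),\ (\sigma_i[e_i])_{0<i<L},\ h_L[T]\big).$$
If $T$ is fixed, the last entries of $\lambda$ and $S_0$ are omitted. The reference extremal gives a zero $\bar\lambda$.

- $(N)$ The matrix $S_0'(\bar\lambda)$ is invertible.

Some comments on these assumptions are useful.

Condition $(R_2)$ holds with $L=1$ for affine dynamics and costs such as $|u(t)|^2+|u(t-\tau_2)|^2$, when the maximizers are interior to $\Omega$. Its last requirement concerns the final layer $(T-\tau_2,T)$. If $\tilde f_1$ does not depend on $u$, the control plays no role in that layer. One may then prescribe it there as a constant $U_{L+1}$, and the results hold with this convention.

Condition (2.1) is a strong form of transversality. It reduces to ordinary transversality at every contact. It also does so at every switch when each $\tilde f_j$ is the sum of a function of $(t,x,y)$ and a function of $(t,u)$.

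Condition $(N)$ is the usual condition for Newton's method to work on the non-delayed problem. Suppose that $T$ is fixed and $M$ is a point. After eliminating the $e_i$ by (2.1), it says that $\bar p(0)$ is a regular point of $q\mapsto x(T)$. By Sard's theorem, for almost every target it holds at all extremals satisfying $(R_2)$–$(R_3)$.

The *Farey fan* $\mathcal F_k$ is the set of closed sectors into which the rays $a\tau_1=b\tau_2$, with integers $1\le a,b\le k$, cut the quadrant. Thus $\mathcal F_0$ consists of the whole quadrant. We use $C^{k,1}$ for functions whose derivatives up to order $k$ are bounded and Lipschitz, up to the boundary.

**Theorem 2.2.** *Assume $(A_1)$–$(A_3)$ and $(R_1)$–$(R_3)$ at $\bar\tau=0$.*

1. *If $(N)$ holds, then for small $\tau$ problem (OCP)$_\tau$ has exactly one solution, with exactly one normalized lift. The control is ordinary and follows the feedbacks $U_1,\dots,U_{L+1}$ in succession. Extending controls by zero, we have, for small $\tau,\tau'$,*
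$$|T_\tau-T_{\tau'}|+\|z_\tau-z_{\tau'}\|_\infty+\|u_\tau-u_{\tau'}\|_{L^1}\le C|\tau-\tau'|.\tag{2.2}$$

2. *Assume $(N)$. Let $\Lambda(\tau)$ consist of $V(\tau)$, $T_\tau$, $x_\tau(T_\tau)$, $p_\tau(T_\tau)$ and the times of the switches. For every $k\ge1$ there is $\varepsilon_k>0$ such that $\Lambda$ is $C^{k,1}$ on $\Sigma\cap\{|\tau|\le\varepsilon_k\}$ for each $\Sigma\in\mathcal F_{k-1}$. In particular,*
$$\Lambda(\tau)=\Lambda(0)+\Lambda_1(\tau)+\dots+\Lambda_k(\tau)+O(|\tau|^{k+1}),\tag{2.3}$$
*where $\Lambda_j$ is homogeneous of degree $j$ and polynomial on each sector of $\mathcal F_{j-1}$. The same regularity holds for $(t,\tau)\mapsto z_\tau(t)$ when $t$ ranges over a compact interval of $(0,\bar T)$ containing no junction time. In that case $\varepsilon_k$ depends on the interval.*

3. *Suppose, in place of $(N)$, that $\tilde f_j$, $U_i$, $\sigma_i$ and $M$ are real analytic. Then there is $\nu>0$ such that, for small $\tau$, all optimal controls are ordinary and all optimal extremals satisfy*
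$$|T_\tau-\bar T|+\|z_\tau-\bar z\|_\infty+\|u_\tau-\bar u\|_{L^1}\le C|\tau|^\nu.$$

At positive reference delays, resonances with the horizon enter as well.

**Theorem 2.3.** *Let $T$ be fixed. Assume $(R_1)$, and $(A_1)$–$(A_3)$ at an arbitrary $\bar\tau$. Suppose that $K$ has a unique, smooth maximizer near $\bar\xi([0,T-\bar\tau_2])$, and that $K_1$ has one near $\bar\xi([T-\bar\tau_2,T])$. Suppose that the boundary value problem (1.1)–(1.2) with these feedbacks, linearized at $\bar z$, has only the zero solution.*

*Then, on a convex neighborhood $W$ of $\bar\tau$ in $[0,\Delta]^2$, the solution and its normalized lift are unique, the control is ordinary, and (2.2) holds. For every $k\ge1$, $\Lambda$ is $C^{k,1}$ on each cell cut from $W$ by the lines*
$$a\cdot\tau=0,\qquad a\cdot\tau=T-\tau_2,\qquad a\in\mathbb Z^2,\quad 0<|a|_\infty\le k-1.$$

### 2.2. The Related Algorithm and Its Convergence

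The algorithm of [1] iterates on the whole adjoint function. Under $(N)$ and the other assumptions of Theorem 2.2, small delays permit a finite-dimensional shooting.

Appendix A.3 constructs a function $S(\tau,\lambda)$ with $S(0,\cdot)=S_0$, which is evaluated by a contraction. Near $(0,\bar\lambda)$, its Jacobian in $\lambda$ is Lipschitz and uniformly invertible. Its only zero there, $\lambda(\tau)=\bar\lambda+O(|\tau|)$, gives the global minimizer. Hence Newton's method, started at the non-delayed solution $\bar\lambda$, converges quadratically to $\lambda(\tau)$ for all small $\tau$.

By (2.3), one linear predictor for $\Lambda$ serves in all directions. By the next section, polynomial predictors of higher order must in general depend on the sector.

## 3. Analytical Examples

### 3.1. Every Farey Ray Is Singular

Take $n=m=1$, $T=1$, $M=\mathbb R$, $\Omega=[-1,1]$, $\Delta=1/4$, $\phi^1=1$ and $\phi^2=0$. Choose $c\in C_c^\infty((1/4,2))$ with $0\le c\le1/10$ and $c=1/10$ on $[1/2,3/2]$. Set
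$$f_1=c(t)(x+y)+u,\qquad f_2=0,\qquad f_1^0=\tfrac12u^2,\qquad f_2^0=\tfrac12\big(v-c(t)(x+y)\big)^2-\tfrac12v^2,$$
where $v$ is the delayed control.

**Proposition 3.1.** *This problem satisfies $(A_1)$–$(A_3)$, $(R_1)$–$(R_3)$ and $(N)$ at $\bar\tau=0$. Let $a,b\ge1$ be coprime and $k=\max(a,b)$. At every point of the ray $a\tau_1=b\tau_2$ in $(0,1/4)^2$, the function $\tau\mapsto x_\tau(1)$ is locally $C^{k,1}$ and is not $C^{k+1}$. The term $\Lambda_{k+1}$ of (2.3) is given by different polynomials on the two sides of the ray. In particular, $x_\tau(1)$ is not $C^\infty$ on any open set of delays.*

*Proof.* Let $w(t)=x(t)+x(t-\tau_1)$ and $\alpha=c\mathbf 1_{t<1}$. The cost is
$$\tfrac12\int_0^1\big(u(t-\tau_2)-c(t)w(t)\big)^2dt+\tfrac12\int_{1-\tau_2}^1u^2dt.$$
It vanishes exactly when $u(t)=(\alpha w)(t+\tau_2)$. This leads to the following equation with $\zeta=1$:
$$\dot x(t)=\zeta\big[(\alpha w)(t)+(\alpha w)(t+\tau_2)\big],\qquad x(-\infty)=1.\tag{3.1}$$
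The associated integral operator has norm at most $0.3|\zeta|$ in the uniform norm. So (3.1) has a unique bounded solution for complex $|\zeta|<2$. For $\zeta=1$ it gives $|u|\le2/7$, and it is the unique minimizer.

At $\tau=0$ the only normalized lift is $p=0$. The maximizers of $K$ and $K_1$ are unique, interior and smooth, and $S_0(q)=q\exp(-4\int_0^1c)$. The assumptions therefore hold, with $L=1$.

*Series expansion.* We have $\dot w=\zeta\sum_{s\in\square}(\alpha w)(\cdot+s\cdot\tau)$ and $w(-\infty)=2$. Iteration gives
$$x(1)=1+4\sum_{N\ge0}\zeta^{N+1}\sum_{\mathbf s\in\square^N}Q_{\mathbf s}(\tau),\qquad Q_{\mathbf s}=\int_{\substack{\rho_0<\dots<\rho_N\\ \rho_l>d_l}}\ \prod_{l=0}^Nc(1+d_l-\rho_l)\,d\rho.\tag{3.2}$$
Here $d_0=0$ and $d_l=(\mathbf s_1+\dots+\mathbf s_l)\cdot\tau$, and the integration times have been written as $1+d_l-\rho_l$.

Lemma A.2 below applies to (3.1), with parameters $(\tau,\zeta)$ and the single time $e_0=1-\tau_2$. It shows that $x(1)$ is $C^{j,1}$ on each sector of $\mathcal F_{j-1}$ within $[0,1/4]^2$, uniformly for $|\zeta|<2$. Taking $j=k$ gives the positive assertion. Taking $j=k+1$ and using Cauchy's formula on $|\zeta|=3/2$, we see that (3.2) at $\zeta=1$ converges in $C^{k+1}$ on each side of the ray.

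*All jumps have the same sign.* Let $m_l=\max_{j\le l}d_j$. Then
$$Q_{\mathbf s}=\int_{m_N}^\infty\int_{m_{N-1}}^{\rho_N}\!\cdots\!\int_{m_0}^{\rho_1}\prod_lc(1+d_l-\rho_l)\,d\rho_0\cdots d\rho_N,$$
which is a smooth function of $(m,d)$. Fix $\tau^*$ on the ray and use the coordinates $\tau_1$ and $\delta=b\tau_2-a\tau_1$.

Suppose that $j<l$ and $d_j=d_l$ at $\tau^*$. By coprimality, $d_l-d_j=\kappa\delta$ identically, for an integer $\kappa\ge0$ with $l-j\ge\kappa k$. Let $j(l)$ be the first index attaining $m_l$ at $\tau^*$, and put $m_l^-=d_{j(l)}$. Near $\tau^*$, the sequence $m_l^-$ is nondecreasing and
$$m_l=m_l^-+\kappa_l\max(\delta,0),\qquad l-j(l)\ge\kappa_lk.$$

Replacing $m$ by $m^-$ defines a smooth function $Q^-_{\mathbf s}$. The difference $Q^-_{\mathbf s}-Q_{\mathbf s}$ vanishes for $\delta\le0$ and is smooth for $\delta\ge0$. It is the integral of a nonnegative function over a region where $\rho_l\le m_l$ for some $l$ with $\kappa_l\ge1$. There the variables $\rho_{j(l)},\dots,\rho_l$, at least $k+1$ of them, lie in $[m_l^-,m_l]$. Thus
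$$0\le Q^-_{\mathbf s}-Q_{\mathbf s}=O(\delta^{k+1}),$$
and the jump of $\partial_\delta^{k+1}Q_{\mathbf s}$ is nonpositive.

*One jump is nonzero.* Take the word of length $k$ whose partial sums are $(-l,\lfloor lb/a\rfloor)$ if $a\ge b$, and $(-\lceil la/b\rceil,l)$ if $a<b$. Then $d_k=\delta$, and $-1/4<d_l<0$ at $\tau^*$ for $0<l<k$. For small $\delta>0$,
$$Q^-_{\mathbf s}-Q_{\mathbf s}=10^{-k-1}\,\frac{\delta^{k+1}}{(k+1)!}.$$
So the jump of $\partial_\delta^{k+1}x_\tau(1)$ is at most $-4\cdot10^{-k-1}$ along the whole ray. Letting $\tau^*\to0$ gives the assertion about $\Lambda_{k+1}$. ∎

### 3.2. Degenerate Extremals

Let $g$ be smooth and strictly convex, with $g(0)=g'(0)=0$. Take $\dot x=(1,u)$ in $\mathbb R^2$, with $\phi^1(t)=(t,0)$, $T=1$, $M=\mathbb R^2$, $\Omega=[-1,1]$, $\tilde f_2=0$ and
$$f_1^0=\tfrac12u^2+\big(g'(x^2)-x^2-(x^1-y^1)\big)u,$$
where superscripts on $x,y$ denote coordinates. With $X=x^2(1)$, the cost equals $\frac12\int_0^1(u-X)^2dt+g(X)-\tau_1X$.

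Assumptions $(A_1)$–$(A_3)$ and $(R_1)$–$(R_3)$ hold, and $u_\tau\equiv(g')^{-1}(\tau_1)$ for small $\tau$. For $g(X)=X^{2j}$ the Hölder exponent is $1/(2j-1)$. For sufficiently flat $g$ the convergence is arbitrarily slow. So no rate is available if both $(N)$ and analyticity are dropped.

## 4. Conclusions

Near a nondegenerate, piecewise regular extremal of a smooth non-delayed problem, the optimal final data are $C^{1,1}$ in the two delays. They have expansions of every order on the Farey fans, and these fans cannot be made coarser. Our regularity theorems do not cover singular arcs, switches violating (2.1), or junctions and free final time at positive reference delays.

## Appendix A. Proof of the Main Results

### A.1. Existence and Convergence: Proof of Proposition 2.1

We use penalization, as in [13]. Cut off the $\tilde f_j$ outside $|x|,|y|\le r+2$, and define relaxed controls on $[0,r+2]$. Let $\mathcal X_\tau$ be the set of pairs $(T,\mu)$ with $T\le r+1$ and $|x|\le r+1$ on $[0,T]$, with no endpoint constraint. If the final time is fixed, $T$ keeps its prescribed value. By $(A_1)$, the two bounds are inactive near admissible pairs.

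Given $x$ and $(p,p^0)$, put
$$\mathcal H(T',\mu')=\int_0^{T'}\big(H_1[t,\mu'_t]+H_2[t,\mu'_{t-\tau_2}]\big)dt,\qquad \mathcal H^*(T')=\max_{\mu'}\mathcal H(T',\mu').$$
Condition (1.3) says that $\Gamma:=\mathcal H^*(T)-\mathcal H(T,\mu)$ vanishes. Up to a constant,
$$\mathcal H^*(T')=\int_0^{T'-\tau_2}\max_v\big(H_1[t,v]+H_2[t+\tau_2,v]\big)dt+\int_{T'-\tau_2}^{T'}\max_vH_1[t,v]\,dt.$$
Hence $(\mathcal H^*)'(T)=\mathcal E$.

The objects $x$, $p$, $\mathcal C$, $\Gamma$ and $\mathcal E$ depend continuously on $(\tau,T,\mu,p(T),p^0)$, for the weak-star topology on $\mu$ and the uniform topology on curves. To see this, use the Arzelà–Ascoli theorem and translate time in each integral, so that the shift falls on the integrand rather than on $\mu$. The integrands converge in $L^1(dt;C(\Omega))$, and the limit equations have unique solutions. In particular, $\mathcal X_\tau$ is compact.

Let $d=|T'-T|+\int\|\mu'_t-\mu_t\|\,dt$, with the total variation norm.

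**Lemma A.1.** *Let $T>\tau_2$ and let $G$ be $C^1$ near $x(T)$. Suppose that $\Phi=\mathcal C+G(x(T))$ satisfies*
$$\Phi(T',\mu')\ge\Phi(T,\mu)-\eta d-o(d).$$
*Take $p^0=-1$ and $p(T)=-\nabla G(x(T))$. Then $\Gamma\le2\eta T$ and, if the final time is free, $|\mathcal E|\le5\eta$.*

*Proof.* Gronwall's inequality gives $\|x'-x\|_\infty=O(d)$. Linearizing and integrating by parts against $p$ gives
$$\Phi(T',\mu')-\Phi(T,\mu)=\mathcal H(T,\mu)-\mathcal H(T',\mu')+o(d).$$
Replace $\mu$ by a maximizer on sets of small measure. This shows that the pointwise defect in (1.3) is at most $2\eta$ almost everywhere.

Next let $T'=T\pm\delta$. Replace $\mu$ by a maximizer for the horizon $T'$ between $T-\tau_2$ and $T'-\tau_2$, and between $T$ and $T'$. At all other times the two horizons lead to the same maximization problem. Hence $d\le5\delta$ and
$$\mathcal H(T',\mu')-\mathcal H(T,\mu)\ge\mathcal H^*(T')-\mathcal H^*(T)=\pm\delta\mathcal E+o(\delta).$$
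The bound on $\mathcal E$ follows. ∎

*Existence of lifts.* Let $(T^*,\mu^*)$ solve (OCP)$_\tau$, with $T^*>\tau_2$. Choose $(\varphi_l)_{l\ge1}$ dense in the unit ball of $C([0,r+2]\times\Omega)$, and set
$$\varrho=|T-T^*|^2+\sum_l2^{-l}\langle\mu-\mu^*,\varphi_l\rangle^2.$$
Minimizers of $\mathcal C+j\operatorname{dist}(x(T),M)^2+\varrho$ on $\mathcal X_\tau$ converge to $(T^*,\mu^*)$ as $j\to\infty$. Since $\sqrt\varrho$ is 1-Lipschitz for $d$, Lemma A.1 applies with $\eta=2\sqrt\varrho\to0$. The vectors $p_j(T_j)$ are normal to $M$ at the projections of $x_j(T_j)$. Normalizing $(p_j(T_j),-1)$ to unit length and passing to the limit gives a lift.

*Existence of solutions.* We claim that there is $\kappa$ such that, for $\tau$ near $\bar\tau$, all minimizers of $\mathcal C+\kappa\operatorname{dist}(x(T),M)$ on $\mathcal X_\tau$ are admissible.

Otherwise there are nonadmissible minimizers for $\kappa=j$ and delays $\tau^{(j)}\to\bar\tau$. We may take $\tau^{(j)}$ so close to $\bar\tau$ that the minimum is at most $V(\bar\tau)+1/j$. A subsequence then converges to a solution of (OCP)$_{\bar\tau}$. Lemma A.1 applies with $\eta=0$ and $|p_j(T_j)|=j$. The normalized limit is an abnormal lift, which contradicts $(A_3)$.

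Thus solutions exist, and
$$V(\tau)=\min_{\mathcal X_\tau}\big(\mathcal C+\kappa\operatorname{dist}(x(T),M)\big).\tag{A.1}$$

*Convergence.* By (A.1), $\limsup V(\tau)\le V(\bar\tau)$. Every cluster point of solutions therefore solves (OCP)$_{\bar\tau}$. Every cluster point of lifts with $|(p(T),p^0)|=1$ is a lift of it. Now $(A_2)$ and $(A_3)$ give normality and convergence.

Under the additional regularity, fix an admissible pair and change $\tau$ to $\tau'$. Translating time in the integral of $\tilde f_2$ and using Gronwall's inequality, we see that trajectory and cost change by $O(|\tau-\tau'|)$, uniformly in the pair. By (A.1), $V$ is Lipschitz. ∎

### A.2. A Regularity Lemma

Let $P$ be a bounded convex open set of parameters $\pi$, and let $\tau,e_0,\dots,e_L$ be affine functions of $\pi$. Put
$$B_j=\{a\in\mathbb Z^2:|a|_\infty\le j\},\qquad A_0=\emptyset,\qquad A_j=\square+B_{j-1},\qquad Y_{i,a}=\mathbf 1_{t>e_i+a\cdot\tau}.$$
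Note that $A_j-s\subset B_j$ for $s\in\square$. Call $P$ *$k$-nonresonant* if none of the functions $e_i-e_{i'}+a\cdot\tau$, $a\in B_{k-1}$, changes sign on $P$.

A *square term* is an expression
$$Y\cdot F\big(t,\pi,(z(t+(s-s')\cdot\tau))_{s\in\square}\big),$$
where $s'\in\square$, $Y$ is $1$ or some $Y_{i,s'}$, and $F$ is smooth and vanishes for large $|t|$. Thus, where a square term jumps, all its arguments are taken at the four times $e_i+\square\cdot\tau$.

**Lemma A.2.** *Let $P$ be $k$-nonresonant, $k\ge1$. Let $z$ be bounded and Lipschitz on $\mathbb R\times P$, and satisfy*
$$\dot z=\mathcal G_\pi(z),\qquad\Theta(\pi,z(-\infty),z(+\infty))=0,$$
*where $\mathcal G_\pi$ is a finite sum of square terms and $\Theta$ is smooth. Let $\mathcal L_\pi$ and $\Theta'_\pi$ be their linearizations at $z$. Assume that*
$$\|v\|_\infty\le C\big(\|\dot v-\mathcal L_\pi v\|_{L^1}+|\Theta'_\pi v|\big)\tag{A.2}$$
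*for all $\pi\in P$ and all Lipschitz $v$ with compactly supported derivative. Then:*

- (a) *$z(\pm\infty)$, and the integral over $\mathbb R$ of any square term, are $C^{k,1}$ on $P$.*
- (b) *For $j\le k$, $z$ is $C^{j,1}$ on every convex open set that meets no hyperplane $t=e_i+a\cdot\tau$, $a\in A_j$.*
- (c) *The traces $z(e_i+s\cdot\tau,\pi)$, $s\in\square$, are $C^{k-1,1}$ on $P$.*

The proof is in Appendix B.

### A.3. The Delayed Shooting Function

Assume $(A_1)$–$(A_3)$ and $(R_1)$–$(R_3)$ at $\bar\tau=0$. Let $\pi=(\tau,\lambda)$ be near $(0,\bar\lambda)$, and put $e_0=0$ and $e_L=T-\tau_2$. Extend $\phi^1,\phi^2$ smoothly to $\mathbb R$ with compact support, and set $h_0=K_2(\xi,\phi^2(\theta))$.

The function $h_0$ does not depend on $z_0,z_1$, and $h_{L+1}$ does not depend on $z_2,z_3$. We cut off each $h_i$ away from the reference curve, keeping these properties. Define
$$h=\begin{cases}h_0&\text{for }\theta\in(-\tau_2,0),\\ h_i&\text{for }\theta\in(e_{i-1},e_i),\ 1\le i\le L,\\ h_{L+1}&\text{for }\theta\in(e_L,T),\\ 0&\text{otherwise.}\end{cases}$$
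Derivatives of $h$ are taken on each of these intervals separately. Consider
$$\dot z(t)=\mathbf 1_{t<0}(\dot\phi^1(t),0)+\sum_{l=0}^3\mathbb J\nabla_{z_l}h[t-s_l\cdot\tau],\qquad z(-\infty)=(0,q).\tag{A.3}$$

*The right-hand side is a sum of square terms.* Write the indicator of each interval as a difference of two step functions. In the $l$-th summand:

- an endpoint $\theta=e_i$ gives a square term with $s'=s_l$;
- the endpoint $\theta=-\tau_2$ occurs only for $l=2,3$, and gives one with $i=0$ and $s'=s_l-s_2$;
- the endpoint $\theta=T$ occurs only for $l=0,1$, and gives one with $i=L$ and $s'=s_l+s_2$.

The last two cases use the restricted dependence of $h_0$ and $h_{L+1}$.

*Solvability.* Let the right-hand side vanish outside $[-R,R]$ and have Lipschitz constant $\ell$ in $z$. Use the weighted uniform norm with weight $e^{-4\ell t}$ on $[-R,R]$, extended by constants. The integral form of (A.3) has Lipschitz constant at most $e^{4\ell|\tau|}/4$, so it is a contraction for small $\tau$.

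Its solution $z(t,\pi)$ is uniformly Lipschitz in $t$. Applied to a fixed Lipschitz curve, the integral operator is Lipschitz in $\pi$. Hence $z$ is Lipschitz in $(t,\pi)$. The same contraction estimate gives (A.2).

Define
$$S(\tau,\lambda)=\Big(\Psi(z(+\infty)),\ (\sigma_i[e_i])_{0<i<L},\ h_L[e_L]-h_{L+1}[e_L]+h_{L+1}[T]\Big),$$
omitting the last entry if $T$ is fixed. Then $S$ is Lipschitz and $S(0,\cdot)=S_0$.

**Lemma A.3.** *For small $\tau$, every optimal extremal has an ordinary control and coincides on $[0,T]$ with $z(\cdot,\tau,\lambda)$, where $S(\tau,\lambda)=0$. Moreover, $\lambda\to\bar\lambda$ as $\tau\to0$.*

*Proof.* Extend $x$ by $\phi^1$ before $0$, and $z$ by a constant after $T$. Extend $p$ to $[-\tau_1,0]$ by $\dot p=-\partial_yH[t+\tau_1]$, and by a constant $q$ before $-\tau_1$.

By Proposition 2.1, $\xi[\theta]$ is uniformly close to the reference curve. Away from the junctions, (1.3) and $(R_2)$ force the control to be the corresponding feedback. Near $\bar e_i$, each $\mu_\theta$ is carried by $\{U_i[\theta],U_{i+1}[\theta]\}$, and
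$$\dot z(t)=\sum_{l'}\mathbb J\nabla_{z_{l'}}K\big(\xi[t-s_{l'}\cdot\tau],\mu_{t-s_{l'}\cdot\tau}\big).$$
So the derivative of $\sigma_i[\theta]$ is close to a convex combination of the numbers in (2.1), and it is bounded below by a positive constant. Hence $\sigma_i[\theta]$ has exactly one zero $e_i$ there, with $e_i\to\bar e_i$. At that time the control passes from $U_i$ to $U_{i+1}$.

Where $U_i$ is the maximizer, the envelope identity gives $\nabla h_i=(\nabla_\xi K)(\cdot,U_i)$. The corresponding identity holds for $h_{L+1}$ and $K_1$. The extremal equations are therefore (A.3). The endpoint conditions, the junction conditions and (1.4) say that $S=0$. ∎

Now fix $k\ge1$ and $\Sigma\in\mathcal F_{k-1}$. Let $P$ be the product of $\operatorname{int}\Sigma\cap\{|\tau|<\varepsilon\}$ with a small ball around $\bar\lambda$. For small $\varepsilon$, this set is $k$-nonresonant: the sector handles $i=i'$, and the separation of the $\bar e_i$ handles $i\ne i'$. Lemma A.2 shows that $S$ is $C^{k-1,1}$ on $P$ and that $z(+\infty)$ is $C^{k,1}$.

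The cost computed with the feedbacks $U_i$ is also $C^{k,1}$. Indeed, after a cutoff and a translation by $\tau_2$ in the initial layer, it is an integral of square terms.

The next lemma gains one derivative for the traces that matter.

**Lemma A.4.** *For small $\varepsilon$, the components of $S$ associated with switches and with the free final time are $C^{k,1}$ on $P$.*

*Proof.* Up to sign, such a component is the sum $\Xi$ of the jumps of $\theta\mapsto h[\theta]$ near one $\bar e_i$, $1\le i\le L$. Let $\chi$ be a smooth function equal to $1$ near $\bar e_i$ and supported away from the other $\bar e_j$. Put $n_l(t)=\nabla_{z_l}h[t-s_l\cdot\tau]$. Integrating the distributional derivative of $\chi(\theta)h[\theta]$ gives
$$-\Xi=\int\big(\chi'h[\theta]+\chi\,(\partial_\theta h)[\theta]\big)d\theta+\sum_l\int\chi(t-s_l\cdot\tau)\,\langle n_l(t),\dot z(t)\rangle\,dt.$$
The first integral is $C^{k,1}$ by Lemma A.2(a).

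For $t>0$ we have $\dot z=\mathbb J\sum_ln_l$, and so $\sum_l\langle n_l,\dot z\rangle=0$. We may therefore replace $\chi(t-s_l\cdot\tau)$ by $\chi(t-s_l\cdot\tau)-\chi(t)$. For small $\tau$, this difference is supported at a fixed positive distance from all the $\bar e_j$.

On that support, $n_l$ and $\dot z$ are smooth functions of $t$, $\pi$ and the values $z(t+a\cdot\tau)$, $a\in B_1$. If $(k+1)\varepsilon$ and the ball are small, these values are $C^{k,1}$ by Lemma A.2(b). ∎

### A.4. Proof of Theorem 2.2

*Part 1.* With $k=2$, we find that $S$ is $C^{1,1}$ on each side of the diagonal $\tau_1=\tau_2$. Hence $\partial_\lambda S$ is Lipschitz for all small $\tau$ in the quadrant and $\lambda$ near $\bar\lambda$. By $(N)$, on a smaller neighborhood,
$$|\lambda-\tilde\lambda|\le C\,|S(\tau,\lambda)-S(\tau,\tilde\lambda)|.$$
So there is at most one zero $\lambda(\tau)$. Proposition 2.1 and Lemma A.3 show that it exists and describes every optimal extremal. Since $S$ is Lipschitz, so is $\lambda(\tau)$. The feedback formulas then give (2.2).

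*Part 2.* Fix $k$ and $\Sigma\in\mathcal F_{k-1}$. Since $S$ is $C^{k-1,1}$, the map $\lambda(\tau)$ is $C^{k-1,1}$ on $\Sigma$ near $0$. For $k=1$ this is Part 1, and for $k\ge2$ it follows by implicit differentiation.

Write $\lambda=(\lambda^a,\lambda^c)$ and $S=(S^a,S^c)$, where $\lambda^c$ collects the contact times and $S^c$ the contact conditions. By Lemmas A.2(a) and A.4, $S^a$ is $C^{k,1}$.

At a contact, $U_i=U_{i+1}$ on $\{\sigma_i=0\}$. The envelope identity extends to this hypersurface by continuity, so $\nabla h_i=\nabla h_{i+1}$ on it. Starting from $(\tau,\lambda(\tau))$, move a contact time by $\delta$. The right-hand side of (A.3), evaluated on the unperturbed curve, changes by $O(\delta^2)$ in $L^1$. Thus $z$, $S^a$ and the cost change by $O(\delta^2)$, and their derivatives in $\lambda^c$ vanish along the branch.

It follows that $\partial_\lambda S$ is block triangular along the branch. The block $\partial_{\lambda^a}S^a$ has a bounded inverse, and almost everywhere
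$$D\lambda^a=-(\partial_{\lambda^a}S^a)^{-1}\partial_\tau S^a.$$
The right-hand side is $C^{k-1,1}$, so $\lambda^a$ is $C^{k,1}$. This covers the final time and the times of the switches.

Now let $G$ be the cost, $z(+\infty)$, or $z(t,\cdot)$ for $t$ in an interval as in the statement. This function is $C^{k,1}$, in the last case jointly with $t$, by Lemma A.2(b). Along the branch its derivative in $\tau$ is $\partial_\tau G+\partial_{\lambda^a}G\,D\lambda^a$, and this is $C^{k-1,1}$. So is the derivative in $t$. This proves the regularity assertions.

Taylor's formula at the vertex of each sector gives (2.3). Uniqueness of expansions along rays shows that $\Lambda_j$ does not depend on $k$.

*Part 3.* The map $S_0$ is analytic. We use two facts from [14]. A nonisolated zero of an analytic map is the origin of a nonconstant analytic arc of zeros. Near an isolated zero $\bar\lambda$, one has $|\lambda-\bar\lambda|\le C|S_0(\lambda)|^\nu$ for some $\nu\in(0,1]$.

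Suppose that there is an arc of zeros starting at $\bar\lambda$. By (2.1), each $\sigma_i$ increases through its zero $e_i$ along the corresponding curves. These curves are therefore admissible normal extremals of (OCP)$_0$, with cost $\int_0^T(\langle p,\dot x\rangle-h)\,dt$. By Hamilton's equations, the derivative of this cost along the arc, denoted by a prime, is
$$\langle p(T),(x(T))'\rangle-h_L[T]\,T'+\sum_{0<i<L}(h_{i+1}-h_i)[e_i]\,e_i'=0.$$
All these extremals are thus optimal. By $(A_2)$ and $(A_3)$ the arc is constant. Hence $\bar\lambda$ is an isolated zero.

For an optimal extremal with delay $\tau$, Lemma A.3 gives
$$|S_0(\lambda)|=|S(0,\lambda)-S(\tau,\lambda)|\le C|\tau|.$$
So $|\lambda-\bar\lambda|\le C|\tau|^\nu$, and the Lipschitz dependence of $z$ on $\pi$ completes the proof. ∎

### A.5. Proof of Theorem 2.3

Use the differential equation in (A.3) with $L=1$, $\pi=\tau$ and $e_1=T-\tau_2$. Impose the boundary condition $\Theta=(x(-\infty),\Psi(z(+\infty)))=0$. Let $\mathbf I$ denote integration from $-\infty$. On the continuous functions on $[-\infty,+\infty]$, consider
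$$\mathcal N_\tau(z)=\big(z-z(-\infty)-\mathbf I\,\mathcal G_\tau(z),\ \Theta\big).$$
Its first component takes values in the functions vanishing at $-\infty$. As in Lemma A.3, all optimal extremals, suitably extended, are zeros of $\mathcal N_\tau$ close to $\bar z$.

The derivative $\mathcal N'_{\bar\tau}(\bar z)$ is a compact perturbation of the isomorphism $v\mapsto(v-v(-\infty),v(-\infty))$. An element of its kernel vanishes on $[0,T]$ by hypothesis, and then everywhere by the equation. So the derivative is invertible.

This derivative is norm continuous in $(\tau,z)$. Indeed, after a translation of the integration variable, each term of $\mathbf I\mathcal L_\tau$ has a kernel which varies continuously in $L^1$, uniformly in $t$.

We obtain (A.2) on a neighborhood $W$, and uniqueness of the nearby zero. We also obtain
$$\|z_\tau-z_{\tau'}\|_\infty\le C\|\mathcal N_\tau(z_{\tau'})\|\le C'|\tau-\tau'|.$$
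The cells in the statement are $k$-nonresonant, so Lemma A.2(a) concludes the proof. ∎

## Appendix B. Proof of Lemma A.2

Choose $R$ so that all square terms vanish for $|t|\ge R$ and all hyperplanes with $a\in A_k$ lie in $|t|<R$. Derivatives of piecewise Lipschitz functions are taken almost everywhere, without Dirac masses.

For a finite set $A\subset\mathbb Z^2$, let $\mathcal Y(A)$ be the space of functions
$$g_0+\sum_i\sum_{a\in A}g_{i,a}Y_{i,a},$$
with coefficients bounded and Lipschitz on $\mathbb R\times P$. We use three facts.

**(i) Shifts and products.** The shift $t\mapsto t+a\cdot\tau$ maps $\mathcal Y(A)$ to $\mathcal Y(A-a)$. Suppose that $A^1,\dots,A^N$ have pairwise differences in $B_{k-1}$. Then
$$\mathcal Y(A^1)\cdots\mathcal Y(A^N)\subset\mathcal Y(A^1\cup\dots\cup A^N).$$
Indeed, by nonresonance the hyperplanes in each product of step functions have a fixed order over $P$. So that product equals one of its factors.

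**(ii) Arbitrary products.** Any finite product of elements of such spaces, with no resonance condition, is bounded and defines a Lipschitz map from $P$ to $L^1(-R,R)$. If the product vanishes for $|t|\ge R$, its primitive is Lipschitz in $(t,\pi)$.

**(iii) Primitives.** Let $A\subset A_k$. Suppose that $g$ vanishes for $|t|\ge R$ and that its derivatives of order at most $j-1$ lie in $\mathcal Y(A)$. Then, for every derivative $D^\gamma$ in $\pi$ of order $j$,
$$D^\gamma\mathbf Ig-\mathbf ID^\gamma g=\sum_{i,\ a\in A}c_{i,a}(\pi)Y_{i,a},\tag{B.1}$$
with Lipschitz coefficients.

To prove this, subtract traces to write $g=g_0+\sum_Ec_E(\pi)\mathbf 1_{t>E(\pi)}$. Here $g_0$ is Lipschitz, $E$ ranges over the distinct affine functions $e_i+a\cdot\tau$, and the Lipschitz function $c_E$ is the jump of $g$. For a first-order derivative $D$ in $\pi$,
$$D\mathbf Ig=\mathbf IDg-\sum_E(DE)\,c_E\,\mathbf 1_{t>E}.$$
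If $j\ge2$, then $Dc_E$ is almost everywhere the jump of the tangential derivative $(D+(DE)\partial_t)g$. By induction, $c_E$ is $C^{j-1,1}$. Iterating the last formula gives (B.1).

We now prove by induction on $j\le k$ that *the derivatives of $z$ of each order $l\le j$ lie in $\mathcal Y(A_l)$.* For $j=0$ this is the Lipschitz hypothesis. Assume it for $j-1$, and put $g=\mathcal G_\pi(z)$.

*Derivatives involving time.* Consider a derivative of order $l\le j-1$ of a square term with base point $s'$. It is a sum of products of the following factors:

- a Lipschitz function;
- the step function $Y\in\mathcal Y(s'+B_0)$;
- derivatives of the shifted curves, of positive orders $l_1,l_2,\dots$ with sum at most $l$.

A factor of order $l_1$ lies in $\mathcal Y(A_{l_1}-s+s')\subset\mathcal Y(s'+B_{l_1})$. All pairwise differences of these index sets lie in $B_l\subset B_{k-1}$. By (i), the product belongs to $\mathcal Y(s'+B_l)\subset\mathcal Y(A_j)$.

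Thus the derivatives of $g$ of order at most $j-1$ lie in $\mathcal Y(A_j)$. Since $\dot z=g$, so does every derivative of $z$ of order $j$ that involves $\partial_t$.

*Derivatives in the parameters.* Let $w=D^\gamma z$ with $|\gamma|=j$. This is a bounded function by the induction hypothesis. The chain rule gives
$$D^\gamma g=\mathcal L_\pi w+g_1.$$
The remainder $g_1$ involves only derivatives of $z$ of lower order, or of order $j$ with a time derivative. By (ii), $\mathbf Ig_1$ is Lipschitz. Applying (iii) to $z=z(-\infty)+\mathbf Ig$, we get
$$w=w(-\infty)+\mathbf I\mathcal L_\pi w+\omega,\qquad\omega\in\mathcal Y(A_j),$$
where $\omega$ is independent of $t$ on each side of $[-R,R]$.

For almost every $\pi$, the function $v_\pi=w-\omega$ is therefore Lipschitz in $t$, and it solves
$$\dot v_\pi-\mathcal L_\pi v_\pi=\mathcal L_\pi\omega,\qquad\Theta'_\pi v_\pi=\beta(\pi).$$
The second equation comes from differentiating the boundary condition. The function $\beta$ is Lipschitz because $z(\pm\infty)$ is $C^{j-1,1}$. By (ii), $\mathcal L_\pi\omega$ is bounded and Lipschitz in $\pi$ with values in $L^1$.

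The functions $v_\pi$ are uniformly bounded and uniformly Lipschitz in $t$. Consequently,
$$\|(\mathcal L_\pi-\mathcal L_{\pi'})v_{\pi'}\|_{L^1}\le C|\pi-\pi'|.$$
Applying (A.2) to $v_\pi-v_{\pi'}$ gives $\|v_\pi-v_{\pi'}\|_\infty\le C|\pi-\pi'|$. So $v$ agrees almost everywhere with a Lipschitz function, and $w\in\mathcal Y(A_j)$. The induction is complete.

Assertion (b) follows, and so does the part of (a) concerning $z(\pm\infty)$. For the integral of a square term, adjoin its primitive as a new component of $z$. Estimate (A.2) remains valid for the enlarged system.

For (c), note that $A_{k-1}-s\subset B_{k-1}$. No hyperplane indexed by $A_{k-1}$ therefore crosses $t=e_i+s\cdot\tau$ over $P$. The convex cell just above this hyperplane projects onto all of $P$, and by (b) the function $z$ is $C^{k-1,1}$ up to its boundary. ∎
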